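# A sharp steplength condition for full convergence of a nonmonotone projected gradient method in convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiobjective projected gradient method with the Zhang–Hager line search, with averaging weights bounded away from one. For convex, continuously differentiable objectives, Fazzio and Schuverdt proved convergence to a weak Pareto optimum when some feasible point has its value below all the reference values of the line search and the steplengths $\beta_k$ stay between two positive constants. We replace the last hypothesis by $\sum_k\beta_k=\infty$ and $\beta_k=O(T_k/\log T_k)$, where $T_k$ is $e$ plus the sum of the previously accepted stepsizes, and we show that the sequence has finite length. For a Lipschitz Jacobian and steplengths bounded away from zero, $\beta_k=O(k/\log k)$ suffices. Both growth orders are optimal when the weights are also bounded away from zero: every nondecreasing upper bound that is not of that order allows a bounded nonconvergent sequence, for two smooth convex objectives in three variables.

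**Keywords** Multiobjective optimization · Projected gradient methods · Nonmonotone line search · Unbounded steplengths · Full convergence

## 1 Introduction

Our subject is the multiobjective optimization problem (MOP)

$$\text{Minimize } F(x)\ \text{ subject to } x\in C, \tag{1}$$

where $F=(F_1,\dots,F_r):\mathbb R^n\to\mathbb R^r$ is continuously differentiable and $C\subseteq\mathbb R^n$ is nonempty, closed and convex. A point $x^*\in C$ is a weak Pareto optimum if no $x\in C$ satisfies $F(x)<F(x^*)$. We call $F$ convex if all its components are convex.

The projected gradient method (PGM) for (1) is due to Graña Drummond and Iusem [10]. Its full convergence with the Armijo rule was proved, for convex $F$, in [9]. Fazzio and Schuverdt [8] added a variable steplength $\beta_k$ and the line search of Zhang and Hager [18], which compares trial values with an average $C^k$ of past values, formed with weights $\eta_k\in[\eta_{\min},\eta_{\max}]$. Their main result [8, Theorem 3] concerns convex $F$, the Euclidean norm and $\eta_{\max}<1$. It gives convergence to a weak Pareto optimum if

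$$L:=\{x\in C: F(x)\le C^k\text{ for all }k\}\neq\emptyset \tag{2}$$

and $0<\beta_{\min}\le\beta_k\le\beta_{\max}<\infty$. The proof rests on quasi-Fejér convergence [6], with error terms proportional to $\beta_{\max}$.

Later work has dealt with linear convergence [20], nonconvex objectives [19], other nonmonotone rules [14] and complexity [15]. As far as we know, all these analyses keep the steplength bounded. However, the spectral steplengths [2,3] that motivate the method are inverse curvature estimates, and they need not be bounded near a degenerate solution.

In the scalar case, unbounded steps have been allowed when they are tied to the size of the gradient [17] or to local curvature estimates [12]. Some restriction is needed, since even exact line searches can produce nonconvergent iterates [5]. For gradient descent without line search, the importance of the ratio between a step and the sum of the preceding ones was pointed out in [11].

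In this work we determine how fast freely chosen steplengths may grow. Let $\alpha_k$ be the factor returned by the line search and put $T_k=e+\sum_{l<k}\alpha_l\beta_l$. For convex $F$, with $\eta_{\max}<1$ and (2), we prove the following.

- If $\beta_k=O(T_k/\log T_k)$, the sequence has finite length. Its limit is a weak Pareto optimum if $\sum_k\beta_k=\infty$. Any norm may be used in the subproblem, and no Lipschitz condition is needed (Theorems 1 and 2). This contains [8, Theorem 3].
- If the Jacobian is Lipschitz on $C$ and $\inf_k\beta_k>0$, then $\beta_k=O(k/\log k)$ suffices (Corollary 1).
- For $\eta_{\min}>0$, $r\ge2$, $n\ge3$ and the Euclidean norm, a nondecreasing upper bound guarantees convergence only if it has this order of growth (Theorem 3 and Corollary 2).
- If $r=1$ or $\eta_{\max}=0$, the sufficient bounds improve to $o(T_k)$ and $o(k)$. So the logarithm is caused by nonmonotonicity and multiple objectives acting together.

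We do not use Fejér monotonicity. We count the iterations at which some objective falls close to, or below, a later reference value. This allows us to select iterates that are well separated from later level sets, and an inequality for nested convex sets then bounds the length. That auxiliary inequality builds on the mean width technique of Manselli and Pucci [13], developed for self-contracted curves in [7]; see also [4,16]. We prove it in full, because our sequences need not be self-contracted.

Section 2 describes the method. Section 3 contains the estimates that do not need convexity of $F$. Section 4 treats the convex case, Sect. 5 proves sharpness, and Sect. 6 concludes.

**Notation** We write $\|\cdot\|$ for an arbitrary norm, $\|\cdot\|_*$ for its dual and $\operatorname{dist}$ for the distance it induces. The Euclidean norm is $|\cdot|$. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $JF$ is the Jacobian of $F$. For indices, $[a,b)=\{a,\dots,b-1\}$.

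## 2 The nonmonotone projected gradient method with unbounded steplengths

Following [10], let $\varphi_x(v)=\max_i\langle\nabla F_i(x),v\rangle$. The search direction at $x\in C$ with steplength $\beta>0$ is any solution of

$$\min_{v\in C-\{x\}}\ \beta\varphi_x(v)+\tfrac12\|v\|^2. \tag{3}$$

### 2.1 The nonmonotone line search

Let $0\le\eta_{\min}\le\eta_{\max}<1$. The reference values of [8,18] start from $C^0=F(x^0)$ and $Q_0=1$. Given $\eta_k\in[\eta_{\min},\eta_{\max}]$, they are updated by

$$Q_{k+1}=\eta_kQ_k+1,\qquad \lambda_k=1-\frac1{Q_{k+1}},\qquad C^{k+1}=\lambda_kC^k+(1-\lambda_k)F(x^{k+1}). \tag{4}$$

By induction, $1+\eta_{\min}\le Q_{k+1}\le 1/(1-\eta_{\max})$. Hence

$$\rho:=\frac{\eta_{\min}}{1+\eta_{\min}}\le\lambda_k\le\eta_{\max}. \tag{5}$$

### 2.2 The algorithm

**Algorithm 2.1.** Choose $\sigma\in(0,1)$, $0\le\eta_{\min}\le\eta_{\max}<1$ and $x^0\in C$. Set $C^0=F(x^0)$, $Q_0=1$, $T_0=e$ and $k=0$.

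1. *Search direction.* Choose $\beta_k>0$ and let $v^k$ solve (3) for $x=x^k$, $\beta=\beta_k$.
2. *Stopping criterion.* If $v^k=0$, stop.
3. *Line search.* Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$F(x^k+\alpha v^k)\le C^k+\sigma\alpha JF(x^k)v^k. \tag{6}$$
4. *Update.* Set $x^{k+1}=x^k+\alpha_kv^k$ and $T_{k+1}=T_k+\alpha_k\beta_k$. Choose $\eta_k$, apply (4), increase $k$ and return to Step 1.

This is the method of [8] without the requirement $\beta_k\in[\beta_{\min},\beta_{\max}]$. By a *safeguard* we mean a nondecreasing function $\psi:[e,\infty)\to[1,\infty)$. We will impose

$$\beta_k\le\psi(T_k)\quad\text{for all }k. \tag{7}$$

Since $T_k$ is known at Step 1, any proposed steplength can be truncated to satisfy (7). Bounded steplengths correspond to a constant $\psi$.

## 3 Convergence analysis

We use the abbreviations

$$s^k=x^{k+1}-x^k,\qquad t_k=\alpha_k\beta_k,\qquad q_k=-\varphi_{x^k}(v^k)/\beta_k,\qquad \kappa=\sigma(1-\eta_{\max}).$$

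The first two lemmas are versions of standard estimates [8,10,18].

**Lemma 1** *We have $\|v^k\|^2\le\beta_k^2q_k$, and for all $y\in C$,*

$$-\varphi_{x^k}(y-x^k)\le\sqrt{q_k}\,\|y-x^k\|+\beta_kq_k .$$

*Proof* By the optimality condition for (3), there are subgradients $g$ of $\varphi_{x^k}$ and $\xi$ of $\frac12\|\cdot\|^2$ at $v^k$ such that

$$\langle\beta_kg+\xi,\ y-x^k-v^k\rangle\ge0\quad\text{for all }y\in C.$$

Since $\varphi_{x^k}$ is sublinear, $\langle g,\cdot\rangle\le\varphi_{x^k}$ and $\langle g,v^k\rangle=-\beta_kq_k$. Moreover, $\langle\xi,v^k\rangle=\|v^k\|^2$ and $\|\xi\|_*=\|v^k\|$. Taking $y=x^k$ gives the first assertion. For general $y$ we get $-\langle g,y-x^k\rangle\le\beta_kq_k+\|v^k\|\,\|y-x^k\|/\beta_k$, which gives the second. ∎

**Lemma 2** *Algorithm 2.1 is well defined, $x^k\in C$ and $F(x^k)\le C^k$. If it does not stop at iteration $k$, then $q_k>0$ and*

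$$\|s^k\|\le t_k\sqrt{q_k},\qquad C^{k+1}\le C^k-\kappa t_kq_k\mathbf 1. \tag{8}$$

*If also $\alpha_k<1$, there are an index $i$ and a point $z$ of the segment $[x^k,x^k+2s^k]\subset C$ with*

$$(1-\sigma)\sqrt{q_k}\le\|\nabla F_i(z)-\nabla F_i(x^k)\|_*. \tag{9}$$

*Proof* Suppose that $x^k\in C$, $F(x^k)\le C^k$ and $v^k\ne0$. Lemma 1 gives $q_k>0$, so $JF(x^k)v^k\le-\beta_kq_k\mathbf 1<0$ and (6) holds for small $\alpha$. Thus $x^{k+1}\in C$ is defined and $F(x^{k+1})\le C^k-\sigma t_kq_k\mathbf 1$. Now (4), (5) and Lemma 1 yield $F(x^{k+1})\le C^{k+1}$ and (8).

If $\alpha_k<1$, then $2\alpha_k$ was rejected. So $F_i(x^k+2s^k)>F_i(x^k)+2\sigma\langle\nabla F_i(x^k),s^k\rangle$ for some $i$. The mean value theorem provides $z$ with $\langle\nabla F_i(z)-\nabla F_i(x^k),s^k\rangle>(1-\sigma)t_kq_k$, and (9) follows from (8). ∎

From now on we consider infinite sequences. The next lemma limits the time that an objective can spend near or below a later reference value. Put $\chi=1/\log\frac{2}{1+\eta_{\max}}$.

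**Lemma 3** *Let $a<b<l$ and $D=\min_i(C_i^b-C_i^l)$. Call $k\in[a,b)$ low if $F_i(x^k)<C_i^l+D/2$ for some $i$. The number of low indices is at most*

$$1+\chi\sum_{i=1}^r\log\frac{C_i^a-C_i^l}{D}.$$

*If $\eta_{\max}=0$, there are none.*

*Proof* Fix $i$. The numbers $E_k=C_i^k-C_i^l$ decrease, and $E_k\ge D>0$ for $k\le b$. If $a<k<b$ and $F_i(x^k)-C_i^l<D/2$, then by (4) and (5),

$$E_k\le\lambda_{k-1}E_{k-1}+(1-\lambda_{k-1})\frac{E_{k-1}}2\le\frac{1+\eta_{\max}}2E_{k-1}.$$

This can happen at most $\chi\log(E_a/D)$ times. We sum over $i$ and add one for $k=a$. If $\eta_{\max}=0$, then $F(x^k)=C^k\ge C^l+D\mathbf 1$ for $k\le b$. ∎

We finish this section with the geometric tool.

**Proposition 1** *For every $\varepsilon>0$ there is $M>0$, depending only on $\varepsilon$, $n$ and the norm, with the following property. If $K_0\supset\dots\supset K_N$ are closed convex subsets of $\mathbb R^n$ and $y^j\in K_j$ for $0\le j\le N$, then*

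$$\sum_{j<N}\operatorname{dist}(y^j,K_{j+1})\le\varepsilon\sum_{j<N}\|y^{j+1}-y^j\|+M\max_{j\le N}\operatorname{dist}(y^j,K_N).$$

*Proof* By equivalence of norms, we may use the Euclidean norm. Let $d_j=\operatorname{dist}(y^j,K_{j+1})$. If $d_j>0$, let $u_j$ be the unit vector pointing to $y^j$ from its projection on $K_{j+1}$. Otherwise let $u_j=0$. Define

$$h_j(u)=\sup\{\langle u,y\rangle: y\in K_N\cup\{y^j,\dots,y^N\}\}.$$

The functions $h_0\ge\dots\ge h_N$ are convex, and

$$d_j\le|y^{j+1}-y^j|,\qquad d_j\le\langle u_j,y^j\rangle-h_{j+1}(u_j). \tag{10}$$

In particular, every $h_j$ is finite at $0,u_0,\dots,u_{N-1}$, and therefore bounded on their convex hull. For an index interval $I=[a,b)$ put

$$S_I=\sum_{j\in I}d_j,\quad \Lambda_I=\sum_{j\in I}|y^{j+1}-y^j|,\quad U_I=\operatorname{conv}(\{0\}\cup\{u_j:j\in I\}),\quad G_I=\sup_{U_I}(h_a-h_b).$$

Then $0\le G_J\le G_I$ for $J\subset I$, and $G_{[0,N)}\le\max_j\operatorname{dist}(y^j,K_N)$. Call $I$ *$(d,\theta)$-flat* if all $u_j$, $j\in I$, lie within distance $\theta$ of one linear subspace of dimension $d$. Every interval is $(n,\theta)$-flat, so it suffices to prove the following.

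*Claim.* For $0\le d\le n$ and $0<\varepsilon\le1$ there are $\theta,M>0$, depending only on $d$ and $\varepsilon$, such that $S_I\le\varepsilon\Lambda_I+MG_I$ for every $(d,\theta)$-flat $I$.

For $d=0$ take $\theta=1/2$, which forces $S_I=0$. Let $d\ge1$, and let $\theta',M'$ be the constants for $d-1$ and $\varepsilon/2$. Set

$$\mu=\frac{\varepsilon}{4(M'+1)},\qquad \nu=\frac{(\mu\theta'/8)^d}{d!},\qquad \theta=\min\Big\{\frac{\theta'}2,\ \frac{\varepsilon\mu\nu}{24\cdot2^d}\Big\}.$$

Let $I=[a,b)$ be $(d,\theta)$-flat with subspace $W$, and let $\pi$ be the orthogonal projection on $W$. Then $|u-\pi u|\le\theta$ on $U_I$.

Going from left to right, cut from $I$ shortest possible pieces that are not $(d-1,\theta')$-flat, until the remainder, possibly empty, is $(d-1,\theta')$-flat. The remainder contributes to $S_I$ at most $\varepsilon/2$ times its own $\Lambda$, plus $M'G_I$. A piece $J=[i,j)$ becomes $(d-1,\theta')$-flat when its last index is removed, and $d_{j-1}\le G_J$ by (10). Hence

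$$S_J\le\tfrac\varepsilon2\Lambda_J+(M'+1)G_J.$$

Call a piece *active* if $G_J>\mu\Lambda_J$. Using $S_J\le\Lambda_J$ for the active pieces, we obtain

$$S_I\le\tfrac{3\varepsilon}4\Lambda_I+M'G_I+\sum_{J\text{ active}}\Lambda_J. \tag{11}$$

To bound the last sum, consider on $\pi U_I$ the bounded convex functions

$$H_j(w)=\inf\{h_j(u)-\langle u-w,y^j\rangle: u\in U_I,\ \pi u=w\}.$$

For any interval $J=[i,j)\subset I$ we have $0\le h_i-h_j\le G_I$ on $U_I$. Therefore

$$-\theta\Lambda_J\le H_i-H_j\le G_I+\theta\Lambda_J. \tag{12}$$

Now let $J=[i,j)$ be active. There are $u^*\in U_J$ and $l\in J$ such that the concave function $\omega(u)=\langle u,y^l\rangle-h_j(u)$ satisfies $\omega(u^*)>\mu\Lambda_J$. We have $\omega(0)=0$, and (10) gives $\omega(u_m)\ge\langle u_m,y^l-y^m\rangle\ge-\Lambda_J$ for $m\in J$. By concavity,

$$\omega\ge\tfrac\mu2\Lambda_J\quad\text{on } V:=(1-\tfrac\mu4)u^*+\tfrac\mu4U_J.$$

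Let $u\in V$ and $w=\pi u$. From $h_i\ge\langle\cdot,y^l\rangle$ we get $H_i(w)\ge\langle w,y^l\rangle-\theta\Lambda_J$. On the other hand,

$$H_j(w)\le h_j(u)-\langle u-w,y^j\rangle=\langle w,y^l\rangle-\omega(u)+\langle u-w,y^l-y^j\rangle.$$

Consequently,

$$H_i-H_j\ge(\tfrac\mu2-2\theta)\Lambda_J\quad\text{on }\pi V. \tag{13}$$

Since $J$ is not $(d-1,\theta')$-flat, every proper subspace of $W$ is at distance more than $\theta'/2$ from some $\pi u_m$, $m\in J$. Choosing $d$ such vectors successively, we find in $\pi U_J$ a simplex of $d$-dimensional volume at least $(\theta'/2)^d/d!$. So $\pi V$ has volume at least $\nu$, while $\pi U_I$ has volume at most $2^d$.

We write $H_a-H_b$ as a sum over the pieces and the remainder, and integrate over $\pi U_I$. By (12) and (13),

$$\frac{\mu\nu}2\sum_{J\text{ active}}\Lambda_J-2^{d+1}\theta\Lambda_I\le2^d(G_I+\theta\Lambda_I).$$

Thus the last sum in (11) is at most $\frac\varepsilon4\Lambda_I+\frac{2^{d+1}}{\mu\nu}G_I$. This proves the claim. ∎

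## 4 The convex case

Throughout this section $F$ is convex. Lemma 1 and the gradient inequality give

$$\min_i\big(F_i(x^k)-F_i(y)\big)\le\sqrt{q_k}\,\|y-x^k\|+\beta_kq_k\quad\text{for all }y\in C. \tag{14}$$

In particular, the algorithm can only stop at a weak Pareto optimum.

The sets $L_k=\{x\in C:F(x)\le C^k\}$ are closed, convex and nested, and their intersection is $L$. Also, $x^l\in L_k$ for $l\ge k$. Hence every accumulation point belongs to $L$, and (2) is necessary for convergence.

The next lemma allows us to dispense with bounded level sets.

**Lemma 4** *If $L\neq\emptyset$, then for every $\varepsilon>0$ there is $c$ such that $\operatorname{dist}(x,L)\le\varepsilon\|x-x^0\|+c$ for all $x\in L_0$.*

*Proof* Otherwise there are $z^m\in L_0$ with $\operatorname{dist}(z^m,L)>\varepsilon\|z^m-x^0\|+m$. Fix $z\in L$. Then $R_m=\|z^m-z\|\to\infty$, and we may assume that $(z^m-z)/R_m\to d$. For $\tau>0$ and large $m$, the point $z+\tau(z^m-z)/R_m$ is feasible, and its value is at most $F(z)+(\tau/R_m)(C^0-F(z))$. Passing to the limit gives $z+\tau d\in L$. Hence $\operatorname{dist}(z^m,L)\le\|z^m-z-R_md\|=o(R_m)$, a contradiction. ∎

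We can now prove the main convergence result.

**Theorem 1** *Let $F$ be convex, and let $\{x^k\}$ be generated by Algorithm 2.1 with $L\ne\emptyset$. Assume that (7) holds for a safeguard $\psi$ satisfying one of the following as $T\to\infty$:*

(A) *$\psi(T)=O(T/\log T)$;*

(B) *$\psi(T)=o(T)$, and $r=1$ or $\eta_{\max}=0$.*

*Then $\sum_k\|x^{k+1}-x^k\|<\infty$. In particular, $\{x^k\}$ converges to a point of $L$.*

*Proof* Fix $z\in L$ and let $\Gamma=\max_i(C_i^0-F_i(z))$. By (8), $\sum_kt_kq_k\le\Gamma/\kappa$. For every index set $I$, the Cauchy–Schwarz inequality gives

$$\sum_{k\in I}\|s^k\|\le\Big(\sum_{k\in I}t_k\Big)^{1/2}\Big(\sum_{k\in I}t_kq_k\Big)^{1/2}. \tag{15}$$

This settles the case of bounded $\{T_k\}$, so assume that $T_k\to\infty$.

*Step 1: blocks.* In case (A), take $M_0$ with $\psi(T)\le M_0T/\log T$ for large $T$. In case (B), put $M_0=0$. Define

$$R=2\exp(2+3\chi rM_0),\qquad k_j=\min\{k:T_k\ge R^j\},\qquad I_j=[k_j,k_{j+1}).$$

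For large $j$ we have $T_{k_j}\le R^j+\psi(R^j)\le2R^j$. Therefore $I_j\ne\emptyset$, $R^j\le T_k<R^{j+1}$ on $I_j$, and

$$\sum_{k\in I_j}t_k\le2R^{j+1},\qquad \sum_{k\in I_j}\frac{t_k}{T_k}\ge\log\frac{T_{k_{j+1}}}{T_{k_j}}\ge2+3\chi rM_0. \tag{16}$$

Put

$$D_j=\min_i\big(C_i^{k_j}-C_i^{k_{j+1}}\big),\qquad a_j=\sqrt{R^jD_j}.$$

By (8), $\sum_{k\in I_j}t_kq_k\le D_j/\kappa$. Then (15) and (16) give

$$\sum_{k\in I_j}\|s^k\|\le c_1a_j,\qquad c_1=\sqrt{2R/\kappa}. \tag{17}$$

It remains to show that $\sum_ja_j<\infty$. Call $j$ *regular* if $a_{j+1}\ge\max\{a_j/2,\,2^{-j}\}$. For such $j$,

$$D_j\le4RD_{j+1},\qquad D_{j+1}\ge4^{-j}R^{-j-1}. \tag{18}$$

*Step 2: a separated iterate.* We show that for each large regular $j$ there is $k(j)\in I_j$ with

$$\operatorname{dist}\big(x^{k(j)},L_{k_{j+2}}\big)\ge c_2a_{j+1},\qquad c_2=\sqrt\kappa/(8R). \tag{19}$$

Apply Lemma 3 with $(a,b,l)=(k_j,k_{j+1},k_{j+2})$, so that $D=D_{j+1}$.

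In case (A), by (18) and $R>4$, the number of low indices is at most

$$1+\chi r\log(\Gamma4^jR^{j+1})\le3\chi rj\log R$$

for large $j$. Each of them has $t_k/T_k\le M_0/(j\log R)$.

In case (B) with $r=1$, we have $C^{k_j}-C^{k_{j+2}}=D_j+D_{j+1}$. So there are at most $1+\chi\log(1+4R)$ low indices, while $t_k/T_k\to0$. If $\eta_{\max}=0$, there are none.

In all cases, for large $j$ the low indices contribute at most $1+3\chi rM_0$ to the second sum in (16). The other indices of $I_j$ contribute at least $1$, so their $t_k$ add up to at least $R^j$. One of them, $k=k(j)$, therefore satisfies

$$q_k\le\frac{D_j}{\kappa R^j}\le\frac{4R^2D_{j+1}}{\kappa R^{j+1}}. \tag{20}$$

Since $\beta_k\le\psi(R^{j+1})=o(R^{j+1})$, we get $\beta_kq_k\le D_{j+1}/4$ for large $j$. As $k$ is not low, $F(x^k)-F(y)\ge\frac12D_{j+1}\mathbf 1$ for all $y\in L_{k_{j+2}}$. Now (14) yields $\sqrt{q_k}\,\|y-x^k\|\ge D_{j+1}/4$, and (20) gives (19).

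*Step 3: summation.* Take $j_0$ such that Steps 1 and 2 apply to all $j\ge j_0$. For $J>j_0$ let

$$A_J=\sum_{j=j_0}^Ja_j,\qquad P_J=\sum_{k<k_{J+1}}\|s^k\|.$$

Below, $O(1)$ denotes quantities bounded independently of $J$. By (17), $P_J\le c_1A_J+O(1)$.

List the even regular $j\in[j_0,J)$ in increasing order, and attach to each the set $L_{k_j}$ and the point $x^{k(j)}$. Append the set $L_{k_{J+1}}\supset L$ and the point $x^{k_{J+1}}$. In this list, the set following $L_{k_j}$ is contained in $L_{k_{j+2}}$, and the polygon through the points has length at most $P_J$.

Apply Proposition 1 to this list with $\varepsilon=c_2/(16c_1)$, and do the same for the odd regular indices. By (19), and then by Lemma 4 with $\varepsilon/M$ in place of $\varepsilon$,

$$c_2\sum_{\substack{j\in[j_0,J)\\ j\text{ regular}}}a_{j+1}\le2\varepsilon P_J+2M\max_{k\le k_{J+1}}\operatorname{dist}(x^k,L)\le4\varepsilon P_J+O(1)\le\frac{c_2}4A_J+O(1).$$

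If $j$ is not regular, then $a_{j+1}\le a_j/2+2^{-j}$. Altogether, $A_J\le\frac34A_J+O(1)$. Hence $\{A_J\}$ is bounded. ∎

**Theorem 2** *Under the hypotheses of Theorem 1, assume that $\sum_k\beta_k=\infty$. Then the limit $x^*$ of $\{x^k\}$ is a weak Pareto optimum.*

*Proof* It suffices to find a subsequence along which $q_k\to0$ and $\beta_kq_k\to0$. Indeed, (14) then gives $\min_i(F_i(x^*)-F_i(y))\le0$ for all $y\in C$.

Suppose that $T_k\to\infty$. Then $\sum_kt_k/T_k=\infty$ by (16), whereas $\sum_kt_kq_k<\infty$. So $\liminf_kT_kq_k=0$. Since $\beta_k\le T_k$ for large $k$, the subsequence exists.

Suppose now that $\{T_k\}$ is bounded. Then $\{\beta_k\}$ is bounded by (7). Since $\sum_k\alpha_k\beta_k<\infty=\sum_k\beta_k$, we have $\alpha_k<1$ infinitely often. Along those indices, (9) and the continuity of $JF$ at $x^*$ give $q_k\to0$. ∎

The condition $\sum_k\beta_k=\infty$ cannot be omitted. If the sum is finite, take $F(x)=x$, $C=[0,\infty)$ and $x^0>\sum_k\beta_k$; the limit is then positive.

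With a Lipschitz Jacobian, the growth condition can be expressed through the iteration counter.

**Corollary 1** *Let $F$ be convex with $JF$ Lipschitz on $C$. Let $\{x^k\}$ be generated by Algorithm 2.1 with $L\neq\emptyset$ and $\inf_k\beta_k>0$. If $\beta_k=O(k/\log k)$, then $\{x^k\}$ has finite length and converges to a weak Pareto optimum. If $r=1$ or $\eta_{\max}=0$, it is enough that $\beta_k=o(k)$.*

*Proof* Let $\Lambda>0$ be a common Lipschitz constant of the gradients, from $\|\cdot\|$ to $\|\cdot\|_*$. If $\alpha_k<1$, then (8) and (9) give $1-\sigma\le2\Lambda t_k$. If $\alpha_k=1$, then $t_k=\beta_k$. Thus $T_k\ge\tau k$ for some $\tau>0$. The safeguard

$$\psi(T)=\max\big(\{1\}\cup\{\beta_k:k\le T/\tau\}\big)$$

satisfies (7), and it satisfies (A) or (B) respectively. Theorems 1 and 2 apply. ∎

## 5 Sharpness of the steplength condition

In this section the norm is Euclidean. We use the following extension theorem of Azagra, Le Gruyer and Mudarra.

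**Lemma 5** ([1, Theorem 2.4]) *Let $E\subset\mathbb R^n$, $f:E\to\mathbb R$ and $G:E\to\mathbb R^n$ satisfy*

$$f(x)\ge f(y)+\langle G(y),x-y\rangle+\tfrac12|G(x)-G(y)|^2\quad\text{for all }x,y\in E. \tag{21}$$

*Then $f$ extends to a differentiable convex function on $\mathbb R^n$ whose gradient is $1$-Lipschitz and equals $G$ on $E$.*

**Theorem 3** *Let $\sigma\in(0,1)$ and $0<\eta_{\min}\le\eta_{\max}<1$. Let $B_k\ge1$ be nondecreasing with*

$$\limsup_{k\to\infty}\frac{B_k\log k}{k}=\infty. \tag{22}$$

*Then there are a convex $F:\mathbb R^3\to\mathbb R^2$ with Lipschitz Jacobian, a point $x^0$ and steplengths $\beta_k\in[1,B_k]$ with the following property. For $C=\mathbb R^3$ and every choice of the weights $\eta_k$, Algorithm 2.1 takes $\alpha_k=1$ for all $k$ and generates a bounded sequence that does not converge. Moreover, $L\ne\emptyset$.*

*Proof* We take

$$F_2(x)=x_3+\max\{|x_1|-1,0\}^2$$

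and obtain $F_1$ by interpolation. The iterates are arranged in stages. A stage begins with $N$ short steps. It then crosses from $x_1=1$ to $x_1=-1$, or back, in a number of steps of order $\log N$. During the crossing $F_2$ is negative, but the line search still remembers a larger positive value. This allows $F_2$ to become positive again, so that the process can be repeated.

For $0<h\le1/4$ let

$$\Omega(h)=[-1-\sqrt h,\,1+\sqrt h]\times[0,h]\times[-h/2,h].$$

These boxes increase with $h$ and have diameter less than $4$. Write $e_3=(0,0,1)$.

*Step 1: one stage.* Fix $h$ and let $N$ be a large integer. All estimates below hold for sufficiently large $N$. The constants in $O(\cdot)$ and $\asymp$ (equality up to positive constant factors) may depend on $h$, $\sigma$ and the number $\rho>0$ of (5). Put

$$\delta=N^{-1/4},\qquad \zeta=N^{-5/4},\qquad \gamma=\frac N{\log N},\qquad m=\Big\lfloor\frac{\log N}{8\log(1/\rho)}\Big\rfloor .$$

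Define successively

$$\begin{aligned}
&X^0=(1,h,h),\qquad X^1=(1,h/2,-\delta),\\
&g^1=\frac{X^0-X^1}{N+\gamma},\qquad \ell_1(x)=\langle g^1,x\rangle-\frac{h^2}{8(N+\gamma)},\qquad D=\ell_1(X^1)+\zeta,\\
&X^2=(-1-2\sqrt\delta,\ \delta,\ -\delta-D),\qquad X^3=(-1,\delta,\delta),\\
&p=\frac{D\,(X^1-X^2)}{|X^1-X^2|^2},\qquad b=\frac{10D}\delta,\qquad g^2=(1+b)p-be_3,\qquad \ell_2(x)=\langle g^2,x-X^2\rangle,\\
&g^3=\frac{X^2-X^3}\gamma,\qquad \ell_3(x)=\frac\delta\gamma+\langle g^3,x-X^2\rangle.
\end{aligned}$$

Since $(N+\gamma)\ell_1(X^1)=h^2/8-\delta(h+\delta)$, we have $\ell_1(X^1)\asymp D\asymp1/N$. It follows that

$$|g^1|^2\asymp N^{-2},\qquad |p|\le D/2,\qquad b\le 1,\qquad |g^2|^2=O(N^{-3/2}),\qquad |g^3|^2\le5\delta/\gamma^2. \tag{23}$$

The third coordinate of $X^1-X^2$ is $D$. Hence

$$\ell_2(X^1)=D,\qquad \langle e_3,p\rangle=\langle g^2,p\rangle=|p|^2. \tag{24}$$

The stage consists of three phases.

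1. The points $X^0-ig^1$, $0\le i\le N$. The steplength is $1$ for $i<N$ and $\gamma$ for $i=N$.
2. The points $X^1-\frac im(X^1-X^2)$, $0\le i<m$. The steplength is $|X^1-X^2|^2/(mD)\asymp N/\log N$.
3. The point $X^2$, with steplength $\gamma$.

If $\beta$ is the steplength at a point, the next point is obtained by subtracting $\beta g^1$, $\beta p$ or $\beta g^3$, according to the phase. The last step leads to $X^3$.

All these points lie in $\Omega(h)$, and $\Omega(\delta)\subset\Omega(h)$. The points of phases 1 and 2 satisfy $|x_1|\le1$, because $m\sqrt\delta\to0$. The third coordinate decreases along phase 1, and at its last point it equals

$$z^*=\frac{\gamma(h+\delta)}{N+\gamma}-\delta\asymp\frac1{\log N}.$$

*Step 2: comparison of the affine functions.* Write $\ell_j^\pm=\ell_j\pm|g^j|^2$. We claim:

(i) at each point of phase $j$, $\ell_j^->0$ and $\ell_j^-\ge\ell_i^+$ for $i\ne j$;

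(ii) $\ell_j^+\le0$ on $\Omega(\delta)$ for $j=1,2,3$;

(iii) $\ell_j^+\to0$ uniformly on $\Omega(1/4)$ as $N\to\infty$.

Property (iii) follows from the definitions and (23). On their own phases, $\ell_1,\ell_2,\ell_3$ are at least $\ell_1(X^1)$, $D/m$ and $\delta/\gamma$, respectively. With (23), this gives the positivity in (i).

For $x\in\Omega(h)$ we have the following three implications.

- If $x_2\le\delta$ and $x_3\le\delta$, then $(N+\gamma)\ell_1(x)\le O(\delta)-h^2/8$, so $\ell_1^+(x)\le0$. This covers $\Omega(\delta)$ and phase 3.
- If $x_3\ge-\delta/2$, then $\ell_2(x)\le2(1+b)D-b\delta/2\le-D$, so $\ell_2^+(x)\le0$. This covers $\Omega(\delta)$ and phase 1.
- If $x_1\ge-1-\sqrt\delta$ and $x_3\ge-\delta-D$, then $\ell_3(x)\le-\delta/\gamma$, so $\ell_3^+(x)\le0$. This covers $\Omega(\delta)$ and phases 1 and 2.

Two comparisons remain. First, the affine function $\ell_2-\ell_1$ equals $\zeta$ at $X^1$ and equals $-\ell_1(X^2)\asymp1/N$ at $X^2$. So on phase 2 it is at least $\zeta\ge|g^1|^2+|g^2|^2$. Second, $\ell_2^+(X^2)=O(N^{-3/2})$, whereas $\ell_3^-(X^2)\asymp N^{-5/4}\log N$. This proves (i) and (ii).

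*Step 3: the function $F_1$.* The first stage uses $h=1/4$. Each later stage uses as $h$ the number $\delta$ of the preceding one. Every second stage is reflected by $x_1\mapsto-x_1$, which preserves $F_2$ and the boxes. Thus each stage starts at the point $X^3$ of its predecessor. Number all the points consecutively as $x^k$, with steplengths $\beta_k$.

We choose the integers $N$ one stage at a time. Besides being large enough for Steps 1, 2, 4 and 5, each $N$ must meet two requirements.

- The steplengths of the stage lie in $[1,B_N]$. This is possible by (22), since they are $O(N/\log N)$. Steplengths other than $1$ occur only at indices $k\ge N$, so $\beta_k\le B_k$.
- On $\Omega(1/4)$, the three new functions $\ell_j^+$ are smaller than each of the finitely many positive numbers $\ell_i^-(x)$, where $x$ is a point of an earlier stage and $\ell_i$ is the function of its phase. This is possible by (iii).

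At a point $x$ whose phase has the affine function $\ell$, set $f(x)=\ell(x)$ and $G(x)=\nabla\ell$. Let $y$ belong to a different phase, with affine function $\tilde\ell$. Then

$$\ell(x)-\tilde\ell(x)\ge|\nabla\ell|^2+|\nabla\tilde\ell|^2>0.$$

This follows from (i) if $y$ is in the same stage, from (i) and (ii) if $y$ is in an earlier stage, and from the second requirement if $y$ is in a later one. Exchanging $x$ and $y$ shows that $x\neq y$, so $f$ and $G$ are well defined.

The displayed inequality implies (21), and (21) is trivial for two points of one phase. Let $F_1$ be the extension given by Lemma 5.

*Step 4: the directions.* Suppose that $u$ is a convex combination of $\nabla F_1(x)$ and $\nabla F_2(x)$, and that $\langle\nabla F_i(x),u\rangle\ge|u|^2$ for $i=1,2$. Then $-\beta u$ is the unique solution of (3). Indeed, the objective of (3) is at least $\beta\langle u,v\rangle+\frac12|v|^2$, with equality at the unique minimizer $v=-\beta u$ of this bound.

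In phases 1 and 2 we have $\nabla F_2=e_3$. In phase 1 we can take $u=g^1$, because $\langle e_3,g^1\rangle\asymp1/N$. In phase 2 we can take $u=p=(g^2+be_3)/(1+b)$, by (24). In phase 3, $\nabla F_2(X^2)=(-4\sqrt\delta,0,1)$ and

$$\langle\nabla F_2(X^2),g^3\rangle=(6\delta-D)/\gamma\ge|g^3|^2,$$

so we can take $u=g^3$. In every case, the solution of (3) at $x^k$ is $s^k=x^{k+1}-x^k\ne0$.

*Step 5: the line search.* Assume inductively that the algorithm has produced $x^0,\dots,x^k$. We check (6) for $\alpha=1$. Since $F(x^k)\le C^k$, its $i$-th component holds whenever

$$F_i(x^{k+1})-F_i(x^k)-\langle\nabla F_i(x^k),s^k\rangle\le(1-\sigma)\,|\langle\nabla F_i(x^k),s^k\rangle|. \tag{25}$$

Let $i=1$. The left side of (25) vanishes for a step within a phase. For the last steps of phases 1 and 2 it equals $\zeta$ and $\delta/\gamma$, respectively. The corresponding right sides are $(1-\sigma)\gamma|g^1|^2$ and $(1-\sigma)D/m$. Both are of order $1/(N\log N)$, so (25) holds.

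For the step from $x^k=X^2$, Step 3 gives $F_1(X^3)\le\delta/\gamma$. Also $C_1^k\ge\rho C_1^{k-1}\ge\rho D/m$, by (4), (5) and $F_1(X^2)>0$. Hence

$$F_1(X^3)+\sigma\gamma|g^3|^2\le6\delta/\gamma\le\rho D/m\le C_1^k,$$

which is the first component of (6).

Let $i=2$. The function $F_2$ is linear on $|x_1|\le1$, so (25) holds except possibly at the steps to $X^2$ and $X^3$. For these two steps, $F_2(x^{k+1})-\sigma\langle\nabla F_2(x^k),s^k\rangle$ equals

$$3\delta-D+\sigma D/m\qquad\text{and}\qquad\delta+\sigma(6\delta-D),$$

respectively. So it suffices to show that $C_2^k\ge7\delta$.

At the last point of phase 1, the second reference value is at least $z^*$. At most $m+1$ updates separate that point from $x^k$, and each of them uses a value $F_2\ge-2\delta$. By (4) and (5),

$$C_2^k+2\delta\ge\rho^{m+1}z^*\ge\rho N^{-1/8}z^*\ge9\delta.$$

This completes the induction.

The sequence stays in $\Omega(1/4)$, and its first coordinate takes each of the values $1$ and $-1$ infinitely often. So it is bounded and does not converge. Its accumulation points belong to $L$. ∎

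Together with the results of Sect. 4, this gives the announced characterization.

**Corollary 2** *Fix $n\ge3$, $r\ge2$, $\sigma\in(0,1)$, $0<\eta_{\min}\le\eta_{\max}<1$ and the Euclidean norm. Consider all the infinite sequences with $L\ne\emptyset$ that Algorithm 2.1 generates on problems (1) with convex $F$.*

(a) *Given a safeguard $\psi$, all such sequences satisfying (7) converge if and only if $\psi(T)=O(T/\log T)$.*

(b) *Given a nondecreasing sequence $B_k\ge1$, all such sequences with $JF$ Lipschitz on $C$ and $1\le\beta_k\le B_k$ converge if and only if $B_k=O(k/\log k)$.*

*Proof* Sufficiency follows from Theorem 1 and Corollary 1. The example of Theorem 3 extends to larger $n$ and $r$ by adding inactive variables and repeating $F_2$. This proves necessity in (b).

If $\psi(T)$ is not $O(T/\log T)$, then $B_k=\psi(k+e)$ satisfies (22), because $\psi$ is nondecreasing. In the corresponding example $T_k\ge k+e$, so $\beta_k\le B_k\le\psi(T_k)$. This proves necessity in (a). ∎

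## 6 Conclusions

For convex problems with $\eta_{\max}<1$ and $L\neq\emptyset$, the two constant bounds on the steplength of the nonmonotone PGM can be replaced by $\sum_k\beta_k=\infty$ and $\beta_k=O(T_k/\log T_k)$. The iterates then have finite length and converge to a weak Pareto optimum. With $\eta_{\min}>0$ and the Euclidean norm, no larger order of growth guarantees convergence, already for two objectives in three variables without constraints.

For one objective, or for the monotone rule, any safeguard of order $o(T)$ is sufficient. We have not shown that this order is optimal. The exact threshold in dimensions one and two also remains open.

## References

1. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018)
2. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
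3. Birgin, E.G., Martínez, J.M., Raydan, M.: Nonmonotone spectral projected gradient methods on convex sets. SIAM J. Optim. **10**, 1196–1211 (2000)
4. Böhm, A., Daniilidis, A.: Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201 (2020)
5. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
6. Burachik, R., Graña Drummond, L.M., Iusem, A.N., Svaiter, B.F.: Full convergence of the steepest descent method with inexact line searches. Optimization **32**, 137–146 (1995)
7. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211–1239 (2015)
8. Fazzio, N.S., Schuverdt, M.L.: Convergence analysis of a nonmonotone projected gradient method for multiobjective optimization problems. Optim. Lett. **13**, 1365–1379 (2019)
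9. Fukuda, E.H., Graña Drummond, L.M.: On the convergence of the projected gradient method for vector optimization. Optimization **60**, 1009–1021 (2011)
10. Graña Drummond, L.M., Iusem, A.N.: A projected gradient method for vector optimization problems. Comput. Optim. Appl. **28**, 5–29 (2004)
11. Kornowski, G., Shamir, O.: Open problem: anytime convergence rate of gradient descent. arXiv:2406.13888 (2024)
12. Malitsky, Y., Mishchenko, K.: Adaptive proximal gradient method for convex optimization. Adv. Neural Inf. Process. Syst. **37** (2024)
13. Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata **38**, 211–227 (1991)
14. Mita, K., Fukuda, E.H., Yamashita, N.: Nonmonotone line searches for unconstrained multiobjective optimization problems. J. Glob. Optim. **75**, 63–90 (2019)
15. Pinheiro, M.E., Grapiglia, G.N.: Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. arXiv:2411.09466 (2024)
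16. Stepanov, E., Teplitskaya, Y.: Self-contracted curves have finite length. J. Lond. Math. Soc. **96**, 455–481 (2017)
17. Truong, T.T.: Backtracking gradient descent allowing unbounded learning rates. arXiv:2001.02005 (2020)
18. Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. **14**, 1043–1056 (2004)
19. Zhao, X., Jolaoso, L.O., Shehu, Y., Yao, J.-C.: Convergence of a nonmonotone projected gradient method for nonconvex multiobjective optimization. J. Nonlinear Var. Anal. **5**, 441–457 (2021)
20. Zhao, X., Yao, J.-C.: Linear convergence of a nonmonotone projected gradient method for multiobjective optimization. J. Glob. Optim. **82**, 577–594 (2022)
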